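# Lower bounds for a generalized assignment problem with two resource requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aerts, Korst and Spieksma obtained a 2/3-approximation for the generalized assignment problem with resource requirements 1 and 2 by rounding a linear relaxation. We bound how far this can be improved. Unless NP ⊆ BPP, no polynomial-time algorithm achieves the factor 0.991. On $m$ machines, $m^{\Omega(1)}$ rounds of the Sherali–Adams hierarchy do not achieve 0.974, even for machine-independent job sizes. For machine-independent sizes 1 and $k$, this barrier tends to $2\sqrt2-2\approx0.828$ as $k$ increases. When $k$ may grow with the instance, the latter barrier holds for every polynomial-size linear relaxation whose constraints do not depend on the weights. It is nearly exact: a constant number of rounds achieves 0.826 for every $k$. It is exact when every machine has capacity $k$ and can hold all its eligible jobs of size 1.

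**Key words:** generalized assignment problem, parallel disks, inapproximability, integrality gap, extended formulation

## 1 Introduction

A set $J$ of $n$ jobs is to be distributed over a set $M$ of $m$ machines, where machine $i$ has integral capacity $b_i$. Job $j$ is eligible for the machines in a set $M(j)$. On machine $i\in M(j)$ it uses $a_{ji}$ units of capacity and earns a weight $w_{ji}\ge0$. Jobs may be left out. With a binary variable for each eligible pair, the problem reads

$$\text{(M1)}\qquad \max\sum_{j,i}w_{ji}x_{ji}\quad\text{subject to}\quad \sum_i x_{ji}\le1\ \ (j\in J),\qquad \sum_j a_{ji}x_{ji}\le b_i\ \ (i\in M).$$

We write OPT for its optimal value. Following Aerts, Korst and Spieksma [1], we call the problem P if all $a_{ji}\in\{1,2\}$. We call it P12 if, in addition, $a_{ji}$ depends only on $j$. More generally, for an integer $k\ge2$, problem P1k has *small* jobs of size 1 and *large* jobs of size $k$, with sizes independent of the machine.

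It is shown in [1] that a transportation relaxation of P can be rounded while keeping 2/3 of its value, and that this is tight already for P12. We ask how much can be gained from stronger relaxations or other algorithms.

### 1.1 Related literature and our results

For the generalized assignment problem (GAP) with arbitrary requirements, Feige and Vondrák [9] achieve slightly more than $1-1/e$, and show that the configuration LP cannot give more than 4/5. Chakrabarty and Goel [6] prove that exceeding 10/11 is NP-hard. Viswanathan [16] lowers this to $129/145\approx0.890$ by a reduction from Unique Games. These reductions use widely differing requirements and do not apply to P.

Problem P12 is APX-hard (see [1, Theorem 1]), but we know of no published explicit factor. One can reduce independent set in cubic graphs to P12. However, the hardness factor 94/95 of Chlebík and Chlebíková [8] then yields nothing below 0.996 (see Section 4.2). Tiwary, Verdugo and Wiese [14] bound the size of exact formulations of scheduling polytopes. We know of no earlier constant-factor barrier for general linear relaxations of the maximization GAP.

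Put $\rho=2\sqrt2-2$. After recalling the application in Section 2, we prove the following.

- Problem P has no polynomial-time 0.991-approximation unless NP ⊆ BPP (Section 3).
- After $m^{\Omega(1)}$ Sherali–Adams rounds, the ratio can still be below 0.974 for P12, below 0.98 for P12 with unit weights, and below $\rho+2/\sqrt k$ for P1k (Section 4.2).
- If $k$ is unbounded, no weight-independent linear relaxation of size $2^{n^{o(1)}}$ has a constant ratio above $\rho$ (Section 4.3). This bound is unconditional, and it lies below both GAP hardness factors above.
- The constant $\rho$ cannot be replaced by anything below 0.826. On the class of instances used in Section 4 it is exact (Section 5).

Several ingredients are borrowed. Kalaitzis et al. [12] found the constant $\rho$, through a similar trade-off between large and small items, as a configuration-LP gap for budgeted allocation. A large job serves as a switch between two machines in [6]. Bounding occurrences by random copying is due to Trevisan [15], and our counting follows the first-moment method of Bollobás [3]. Section 5 uses pipage rounding [2] and the Poisson process of Calinescu et al. [5], run beyond time 1 as in Feldman et al. [10]. The new step there is Lemma 10.

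## 2 The application

In [1], machines are disks and jobs are requests for redundantly stored blocks. During one cycle a disk reads either two blocks from its fast zone or one from its slow zone. Problem P12 arises when all copies of a block lie in the same kind of zone. Problem P1k allows any integral ratio between the two retrieval times.

We call an instance without its weights a *layout*. In the application the layout is fixed, while the weights describe the current batch, with weight 0 for blocks that are not requested. It is therefore natural to seek one linear program per layout that works for all weights. Section 4.3 allows unlimited computation in the design of this program.

## 3 Inapproximability of P

A machine of capacity 2 holds at most two jobs, so we need hard instances in which variables occur only a few times. We first give a construction for this purpose, which is used again in Section 4.2.

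### 3.1 Sparse systems of equations

Let $\Phi$ consist of $q$ linear equations modulo 2, each on $r$ distinct variables. Suppose that variable $v$ occurs $d_v\ge1$ times. Given integers $N$ and $d$, make $Nd_v$ copies of each variable $v$ and $Nd$ copies of each equation.

The copied equations contain $Ndd_v$ occurrences of $v$. Independently for each $v$, distribute these uniformly at random over the copies of $v$, exactly $d$ to each copy. Call the resulting system $\Phi_d$. It has $Ndq$ equations and $Nrq$ variables, and its set of variables does not depend on $d$.

**Lemma 1** *Suppose that no assignment satisfies more than $(\frac12+\varepsilon)q$ equations of $\Phi$, and let $N$ be large enough in terms of $r$ and $\varepsilon$. Fix an assignment to the copies, and let $U$ be the number of equations of $\Phi_d$ that it violates. Then, for $0<\tau<1$,*
$$\mathbb E\,\tau^U\le\Big(\frac{1+\tau}2+2\varepsilon\Big)^{Ndq}.$$

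**Proof:** Let $p_v$ be the fraction of copies of $v$ with value 1. Consider the experiment in which every occurrence of every $v$ independently receives value 1 with probability $p_v$. The actual distribution is this experiment, conditioned on each $v$ receiving exactly its expected number of ones. An integral mean of a binomial distribution is a mode. Hence the conditioning event has probability at least
$$\prod_v(Ndd_v+1)^{-1}\ge(Nd+1)^{-rq}.$$

In the unconditioned experiment, the equations are satisfied independently. Their average probability of being satisfied equals the expected fraction of $\Phi$ satisfied by a random assignment with marginals $p_v$, so it is at most $\frac12+\varepsilon$. The inequality of arithmetic and geometric means gives
$$\mathbb E\,\tau^U\le(Nd+1)^{rq}\Big(\frac{1+\tau}2+\varepsilon\Big)^{Ndq}.$$
Finally, $(Nd+1)^{r/(Nd)}$ tends to 1 as $N$ grows, uniformly in $d$. □

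### 3.2 The reduction

**Theorem 2 (Håstad [11])** *For every $\varepsilon>0$ and $r=3$, it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ of the equations can be satisfied from systems in which at most a fraction $\frac12+\varepsilon$ can be satisfied.*

**Theorem 3** *Unless NP ⊆ BPP, problem P has no polynomial-time 0.991-approximation algorithm. This holds even if all capacities are 2, weights depend only on the job, and $|M(j)|\le3$ for all $j$.*

**Proof:** Take $\Phi$ from Theorem 2 and form $\Phi_{32}$. Let it have $L$ equations, and hence $3L/32$ variables. Let $U^*$ be the least number of its equations violated by any assignment.

In the first case of Theorem 2 we have $U^*\le\varepsilon L$. In the second case, Lemma 1 with $\tau=\frac12$, Markov's inequality and a union bound give
$$\Pr[U^*\le0.321L]\le\Big(2^{3/32+0.321}\big(\tfrac34+2\varepsilon\big)\Big)^L.$$
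Since $3/32+0.321=0.41475<\log_2\frac43$, this is below $\frac14$ for small $\varepsilon$ and large constant $N$.

For each variable of $\Phi_{32}$ and each of its two literals, build a complete binary tree with 32 leaves, one for each equation containing the variable. Every node is a machine of capacity 2. There are three kinds of jobs.

- Each variable has a *root job* of weight 16, which takes two units on either of its two roots.
- Each non-root node has a *link job*, which takes two units on that node or one unit on its parent. Its weight is the number of leaves in the subtree of the node.
- Each equation is the conjunction of four clauses with three literals, and a violating assignment falsifies exactly one of them. Each clause has a *clause job* of weight 1. It takes one unit on the leaf of that equation in the tree of any of its three literals.

Every leaf is eligible for exactly two clause jobs. The total weight is
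$$W=4L+\frac{3L}{32}(2\cdot5\cdot32+16)=35.5L.$$

**Claim:** $\mathrm{OPT}=W-U^*$.

Given a truth assignment, put each root job on the root of the false literal. In the tree of that literal, put each link job on its own node. In the tree of the true literal, put each link job on the parent, which keeps the leaves empty. The jobs of all satisfied clauses now fit. Thus $\mathrm{OPT}\ge W-U^*$.

Conversely, take a feasible solution. Call a variable *free* if its root job is unassigned, and give the free variables independent uniform values. For every other variable, make false the literal whose root holds the root job. An equation containing a free variable is violated with probability $\frac12$. The expected number of these violations is therefore at most the weight of the unassigned root jobs.

Now take a violated equation without free variables, and consider its falsified clause. If the clause job is unassigned, charge the equation to it. Otherwise the job lies on a leaf of a tree whose root is filled by a root job. If all link jobs on the path to this leaf were assigned, then each in turn would be forced onto its own node, and the leaf would be full. So one of them is unassigned, and we charge the equation to that job.

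A link job is charged at most once for each leaf in its subtree. Hence the expected number of violated equations is at most the unassigned weight. This proves the claim.

The two cases give $\mathrm{OPT}\ge(35.5-\varepsilon)L$ and, with probability at least $\frac34$, $\mathrm{OPT}<35.179L$. Since $35.179<0.991\cdot35.5$, a 0.991-approximation distinguishes them when $\varepsilon$ is small. □

## 4 The cases P12 and P1k: limits of relaxations

### 4.1 A formulation and its relaxations

In P1k, replace machine $i$ by $\min\{n,\lfloor b_i/k\rfloor\}$ machines of capacity $k$, and one machine of capacity $b_i\bmod k$ that accepts only small jobs. Together these can hold exactly the job sets that $i$ can hold. We may thus assume that all $b_i\le k$, and that large jobs are eligible only for machines of capacity $k$. The original variables are recovered by summation.

Let the binary variable $z_i$ indicate that machine $i$ is reserved for small jobs. This gives the formulation
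$$\text{(M2)}\qquad \sum_i x_{ji}\le1,\qquad \sum_{j\text{ small}}x_{ji}\le b_iz_i,\qquad \sum_{j\text{ large}}x_{ji}\le1-z_i,\qquad 0\le x,z\le1.$$
These inequalities imply those of M1. We use the following terminology.

- A *$t$-round solution* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $t+1$ in the binary variables $x,z$, with $\tilde{\mathbb E}1=1$. It must satisfy $\tilde{\mathbb E}[HG]\ge0$ for every inequality $G\ge0$ of M2 and every nonnegative function $H$ of at most $t$ binary variables. In particular, $\tilde{\mathbb E}$ preserves all pointwise inequalities that involve at most $t$ variables.
- We write $\bar x=\tilde{\mathbb E}x$ and $\bar z=\tilde{\mathbb E}z$, and let $v_t$ be the maximum of $w\cdot\bar x$ over all $t$-round solutions. This is the Sherali–Adams bound. For fixed $t$ it is given by a linear program of polynomial size.
- A *relaxation* of a layout is any linear image $Q$ of a polyhedron such that $Q$ contains all feasible binary vectors $x$ (see Braun et al. [4]). Its *size* is the number of inequalities of the polyhedron. Its *ratio* is the largest $\alpha$ such that $\mathrm{OPT}\ge\alpha\,w\cdot x$ for all $w\ge0$ and $x\in Q$.
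- A layout is *light* if every machine has capacity $k$ and is eligible for at most $k$ small jobs.

We rely on two results about Max-Cut. Call a loopless multigraph with $q$ edges *$\varepsilon$-balanced* if no cut contains more than $(\frac12+\varepsilon)q$ edges.

**Theorem 4** *For every $\varepsilon>0$ there is a $\gamma>0$ such that each of the following holds for infinitely many $\nu$.*

*(i) (Charikar, Makarychev and Makarychev [7]) There is an $\varepsilon$-balanced graph on $\nu$ vertices, together with distributions on the 0/1-labelings of all sets of at most $\nu^\gamma$ vertices. These distributions agree on intersections, and they cut the edges with average probability at least $1-\varepsilon$.*

*(ii) (Kothari, Meka and Raghavendra [13]) Let $K\subseteq[0,1]^{\binom\nu2}$ contain all cut vectors on $\nu$ vertices, and be a linear image of a polyhedron with at most $2^{\nu^\gamma}$ inequalities. Then there are an $\varepsilon$-balanced multigraph and a point $y\in K$ whose average over the edges is at least $1-\varepsilon$.*

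For a vertex set $C$, let $\operatorname{in}(C)$ be the number of edges with both ends in $C$.

**Lemma 5** *In an $\varepsilon$-balanced multigraph with $q$ edges, let $C$ have degree sum $2cq$. Then $\operatorname{in}(C)\ge(c^2-2\varepsilon)q$.*

**Proof:** Give each vertex $v$ an independent random sign with mean $\mu_v=\mathbf 1_C(v)-c$. The expected size of the resulting cut is $\frac12\sum_{uv}(1-\mu_u\mu_v)$, where the sum is over the edges. Hence $\sum_{uv}\mu_u\mu_v\ge-2\varepsilon q$. The left-hand side equals $\operatorname{in}(C)-c^2q$. □

Below we put $\beta=\sqrt2-1$, so that $(1+\beta^2)/(1+\beta)=\rho$.

### 4.2 The Sherali–Adams hierarchy

**Theorem 6** *In each of the following cases there are a $\gamma>0$ and instances with arbitrarily many machines $m$ that satisfy the stated inequality for all $t\le m^\gamma$. Their layouts are light, and every job is eligible for exactly two machines.*

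*(a) For P12 with weights equal to sizes: $\mathrm{OPT}<0.974\,v_t$.*

*(b) For P12 with unit weights: $\mathrm{OPT}<0.98\,v_t$.*

*(c) For P1k with any fixed $k$: $\mathrm{OPT}<(\rho+2/\sqrt k)\,v_t$.*

**Proof:** Take the graph of Theorem 4(i), with $\varepsilon$ sufficiently small. Let $\Phi$ have the equation $\chi(u)+\chi(v)=1$ for every edge $uv$. Draw $\Phi_1$ and $\Phi_k$ independently, with the same constant $N$.

Their common variables are the machines, each of capacity $k$, so that $m\le N\nu^2$. Each equation of $\Phi_1$ is a large job, and each equation of $\Phi_k$ is a small job. A job is eligible for the two machines in its equation. There are $m/2$ large jobs and $km/2$ small jobs, and every machine is eligible for one large job and $k$ small jobs. Jobs of equal size will have equal weight. Let $W$ be the total weight.

We first bound $v_t$. Given a labeling $\chi$ of the graph, set $z_i=\chi(v)$ for every copy $i$ of $v$. If the two machines of a job have different labels, assign the job to the one with $z_i=1$ if it is small, and to the other if it is large. Leave all other jobs out. This is feasible for M2.

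Each variable of M2 now depends on at most two labels, and each constraint on at most $k+1$. If $2t+k+1\le\nu^\gamma$, the local distributions therefore define a $t$-round solution, and
$$v_t\ge(1-\varepsilon)W.$$
After decreasing $\gamma$, this covers all $t\le m^\gamma$. Note that $m$ is unbounded, since the graph must have more than $\nu^\gamma$ non-isolated vertices.

We next bound OPT. For $C\subseteq M$, let $U_s(C)$ and $U_\ell(C)$ count the small and the large jobs that do not have exactly one machine in $C$. Lemma 1 and independence give, for $0<\tau,\sigma<1$,
$$\mathbb E\sum_{C\subseteq M}\tau^{U_s(C)}\sigma^{U_\ell(C)}\le\left[2\Big(\frac{1+\tau}2+2\varepsilon\Big)^{k/2}\Big(\frac{1+\sigma}2+2\varepsilon\Big)^{1/2}\right]^m.\tag{1}$$
The same holds with both factors involving $\sigma$ omitted. In each case below, fix an outcome for which the relevant sum is at most its expectation. Every single term then obeys the bound.

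Given a feasible solution, let $C$ be the set of machines holding a large job. Exactly $U_\ell=m/2-|C|$ large jobs are unassigned. View the small jobs as the edges of a $k$-regular multigraph on $M$. At least $\operatorname{in}(C)$ of them are unassigned. Regularity gives $\operatorname{in}(M\setminus C)-\operatorname{in}(C)=kU_\ell$, and thus
$$U_s=2\operatorname{in}(C)+kU_\ell.\tag{2}$$

**Case (a):** Take $\tau=1/10$ and $\sigma=\tau^2$. We have $1.1\sqrt{0.505}<0.782<10^{-0.106}$, so (1) gives $U_s+2U_\ell>0.106m$. By (2), the unassigned weight is at least
$$\operatorname{in}(C)+2U_\ell=\tfrac12(U_s+2U_\ell)>0.053m.$$
Since $W=2m$, we get $\mathrm{OPT}<0.9735W$.

**Case (b):** Take $\tau=\sigma=1/15$. We have $2(8/15)^{3/2}<0.779<15^{-0.092}$, so $U_s+U_\ell>0.092m$. An unassigned small job can be placed after removing at most one large job. Hence some optimal solution assigns all small jobs (compare [1, Lemma 15]). For this solution, (2) gives $U_s=2U_\ell$, so $U_\ell>0.092m/3$. Since $W=3m/2$, we get $\mathrm{OPT}<0.9796W$.

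**Case (c):** Omit $\sigma$ and take $\tau=\exp(-4/\sqrt k)$. Then
$$4^{1/k}\,\frac{1+\tau}2=4^{1/k}\tau^{1/2}\cosh\frac2{\sqrt k}\le\tau^{1/2}\exp\frac{2+\ln4}k<\tau^{1/2-1/\sqrt k}.$$
By (1), the multigraph of small jobs is $(1/\sqrt k)$-balanced. Give the small jobs total weight 1 and the large jobs total weight $\beta$. With $c=|C|/m$, Lemma 5 bounds the weight of the solution by
$$2\beta c+1-c^2+\frac2{\sqrt k}\le1+\beta^2+\frac2{\sqrt k}=\big(\rho+\sqrt{2/k}\big)W.$$

In all three cases the theorem follows for small $\varepsilon$. □

The instances of case (b) satisfy all restrictions of the disk application. Their optimum is $m$ plus the independence number of a cubic multigraph, and that number is at most $m/2$. This is why a factor 94/95 for independent set transfers to no less than 284/285.

### 4.3 Arbitrary relaxations

**Theorem 7** *For every $\delta>0$ there is a $\gamma>0$ with the following property. For infinitely many $k$, there is a light layout of P1k with $2k$ machines and $k^2$ jobs for which every relaxation of size at most $2^{k^\gamma}$ has ratio below $\rho+\delta$.*

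**Proof:** Let $k=\nu$ be as in Theorem 4(ii). For each vertex $v$, take machines $(v,0)$ and $(v,1)$ of capacity $k$, and a large job eligible for both. For each pair $uv$ and each $a\in\{0,1\}$, take a small job eligible for $(u,a)$ and $(v,a)$. Each machine is eligible for $k-1$ small jobs.

Let $Q$ be a relaxation. Define $y_{uv}(x)$ as half the sum of the four variables of the two small jobs of $uv$. Let $K$ be the set of vectors $y(x)\in[0,1]^{\binom k2}$ arising from points $x\in Q$ in which the variables of each large job sum to 1.

The set $K$ contains every cut vector. Indeed, given $\chi$, put the large job of $v$ on $(v,\chi(v))$. If $\chi(u)\ne\chi(v)$, each small job of $uv$ has a machine without a large job, and we assign it there. Leave the other small jobs out.

Describing $K$ takes at most $k^2$ additional inequalities. So, after decreasing $\gamma$, Theorem 4(ii) supplies a point $x\in Q$ and an $\varepsilon$-balanced multigraph, say with $q$ edges and degrees $d_v$. Give the large job of $v$ weight $\beta d_v/(2q)$. Give each small job of $uv$ the multiplicity of $uv$ divided by $2q$ as its weight. Then $w\cdot x\ge\beta+1-\varepsilon$.

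In a feasible solution, let $C_a$ be the set of vertices $v$ whose large job lies on $(v,a)$, and let its degree sum be $2c_aq$. By Lemma 5 the solution has weight at most
$$\beta(c_0+c_1)+1-\frac{\operatorname{in}(C_0)+\operatorname{in}(C_1)}{2q}\le1+2\varepsilon+\sum_{a=0}^1\Big(\beta c_a-\frac{c_a^2}2\Big)\le1+\beta^2+2\varepsilon.$$
Choosing $\varepsilon$ small completes the proof. □

The inequalities in Theorems 6 and 7 are strict, so the weights can be made positive integers by perturbing and scaling.

## 5 Tightness for P1k

For $S\subseteq M$, let $f(S)$ be the maximum weight of an assignment of small jobs to machines in $S$. Put $f(i\mid S)=f(S\cup\{i\})-f(S)$. Call $(u,v)\ge0$ a *cover* if $u_j+v_h\ge w_{jh}$ for all small jobs $j$ and all $h\in M(j)$. Transportation duality gives
$$f(S)=\min\Big\{\sum_j u_j+\sum_{h\in S}b_hv_h:\ (u,v)\text{ is a cover}\Big\}.\tag{3}$$

The function $f$ is monotone. It is also submodular. Indeed, optimal covers for $S$ and $S'$ yield covers $(\max(u,u'),\min(v,v'))$ for $S\cup S'$ and $(\min(u,u'),\max(v,v'))$ for $S\cap S'$, of no greater total cost.

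Let $F(p)$ be the expectation of $f(S)$ when $S$ contains each machine $i$ independently with probability $p_i$.

**Lemma 8** *Let $y$ be a fractional matching of large jobs to machines, with loads $\ell_i=\sum_j y_{ji}\le1$. Then $\mathrm{OPT}\ge w\cdot y+F(1-\ell)$.*

**Proof:** Among the fractional edges of $y$, choose a cycle or, if there is none, a path between two leaves. Add and subtract a common amount alternately along it. In either direction, $y$ remains a fractional matching until some edge becomes integral.

At most two machine loads change. If two change, they change in opposite directions. Since $F$ is multilinear with nonpositive mixed second derivatives, $w\cdot y+F(1-\ell)$ is convex along this segment. Move to the better endpoint and repeat. When $y$ is integral, the expression is the weight of a feasible solution. □

**Theorem 9** *On light layouts, $\mathrm{OPT}\ge\rho\,v_1$.*

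**Proof:** Take an optimal one-round solution. Multiplying the small-job constraint of machine $i$ by $1-z_i$ shows that $\tilde{\mathbb E}[(1-z_i)x_{ji}]=0$ for every small job $j$. Hence $\bar x_{ji}\le\bar z_i$. Apply Lemma 8 with $y=\rho\bar x$ on the large jobs. Then $\ell_i\le\rho(1-\bar x_{ji})$ for every small job $j$ and $i\in M(j)$.

Fix a small job $j$ and a set $A\subseteq M(j)$ of $r\ge1$ machines. Put $\xi=\sum_{i\in A}\bar x_{ji}\le1$. We claim that
$$\prod_{i\in A}\ell_i\le\rho^r(1-\xi/r)^r\le1-\rho\xi.\tag{4}$$
The first step is the inequality of arithmetic and geometric means. By convexity, it suffices to check the second at $\xi=0$, where it is clear, and at $\xi=1$. There the middle expression is 0 for $r=1$, and $\rho^2/4=1-\rho>0.171$ for $r=2$. It is below 0.169 for $r=3$ and $r=4$, and at most $\rho^5/e<0.15$ for $r\ge5$.

In a light layout, each small job can take its best eligible machine in $S$. By (4), the random set $S$ with marginals $1-\ell$ meets $A$ with probability at least $\rho\xi$. Apply this to $A=\{i\in M(j):w_{ji}>\lambda\}$ and integrate over $\lambda\ge0$. Job $j$ then contributes at least $\rho\sum_iw_{ji}\bar x_{ji}$ to $F(1-\ell)$. □

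For general layouts, the inequalities $x_{ji}\le z_i$ do not suffice, as a variant of the example in [9] shows. Take machines of capacities 2 and 1, two small jobs eligible for both, and one job of size 2, all of unit weight. Setting every $x_{ji}=\frac12$ and $z=(\frac12,1)$ gives value $\frac52$, while $\mathrm{OPT}=2$.

The next lemma overcomes this. The marginal values of $f$ may depend on arbitrarily long augmenting paths. Nevertheless, a constant number of rounds almost enforces the submodular inequalities that they define.

**Lemma 10** *Let $0<\theta<1$, and let the integer $s$ satisfy $2(1-\theta)^s\le\theta$. In a $(2s+1)$-round solution, let $X=\sum_{j\text{ small}}\sum_hw_{jh}\bar x_{jh}$. Then, for every $R\subseteq M$,*
$$X\le(1+\theta)f(R)+\sum_i(\bar z_i+2\theta)f(i\mid R).$$

**Proof:** We build a cover that depends on $z$, with each component depending on only a few variables. All jobs in this proof are small.

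Fix an assignment attaining $f(R)$, and let $g_h$ be its unused capacity on $h\in R$. For a cover $(u,v)$, put $c_j(u,v)=u_j+v_h-w_{jh}$ if $j$ is assigned to $h$, and $c_j(u,v)=u_j$ if $j$ is unassigned. These numbers are nonnegative, and
$$\sum_ju_j+\sum_{h\in R}b_hv_h=f(R)+\sum_jc_j(u,v)+\sum_{h\in R}g_hv_h.\tag{5}$$

Let $(u^0,v^0)$ attain (3) for $R$. For each machine $i$, let $(u^i,v^i)$ attain it for $R\cup\{i\}$. Write $c_j^i=c_j(u^i,v^i)$. By (5), we have $g_hv_h^0=0$ for $h\in R$, and $c^i_j=0$ for $i\in R\cup\{0\}$. Moreover,
$$\sum_jc_j^i+b_iv_i^i\le f(i\mid R)\qquad(i\notin R).\tag{6}$$

For $S\subseteq M$, define
$$u_j^S=\max_{i\in S\cup\{0\}}u_j^i,\qquad v_h^S=\min_{i\in S\cup\{0\}}v_h^i.$$
This is a cover, as one sees by considering the index that attains the minimum. If $i$ attains the maximum for $j$, then
$$c_j(u^S,v^S)\le c_j^i.\tag{7}$$
Since $v^S\le v^0$, the last sum in (5) vanishes for this cover. Taking $S=M$ in (5) and (7), and using (6), we obtain
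$$\sum_ju_j^M\le f(R)+\sum_if(i\mid R).\tag{8}$$

Let $A_j$ consist of $s$ machines $i$ with the largest values $u_j^i$. Let $D_h$ consist of $s$ machines $i$ with the smallest values $v_h^i$. If $m<s$, take all machines. Choose a random set $B$ that contains each machine independently with probability $\theta$. With $S=B\cup\{i:z_i=1\}$, define the following functions of the binary vector $z$:
$$U_j=u_j^{S\cup(M\setminus A_j)},\qquad V_h=v_h^{S\cap(D_h\cup\{h\})}.$$

For fixed $B$, the function $U_j$ depends on at most $s$ variables, and $V_h$ on at most $s+1$. Since $U\ge u^S$ and $V\ge v^S$, the pair $(U,V)$ is a cover for every $z$. Also $V_h\le v_h^0$ and $z_hV_h\le z_hv_h^h$.

Multiply $x_{jh}\ge0$ by $U_j+V_h-w_{jh}$, the constraint of job $j$ by $U_j$, and the small-job constraint of machine $h$ by $V_h$. Applying $\tilde{\mathbb E}$, summing, and using (5) gives
$$X\le\tilde{\mathbb E}\Big[\sum_jU_j+\sum_hb_hz_hV_h\Big]\le f(R)+\sum_j\tilde{\mathbb E}\,c_j(U,V)+\sum_{h\notin R}\bar z_hb_hv_h^h.\tag{9}$$

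Call $j$ *good* if $B$ meets $A_j$ and, in case $j$ is assigned to a machine $h$, also meets $D_h$. If $m<s$, call every job good. We distinguish two cases.

**Case 1:** Job $j$ is good. Then $U_j=u_j^S$, and $V_h=v_h^S$ for its machine $h$, if it has one. The maximum defining $u_j^S$ is attained in $\{0\}\cup(S\cap A_j)$. By (7),
$$c_j(U,V)\le\sum_{i\in A_j}\big(z_i+\mathbf 1_B(i)\big)c_j^i.$$
This inequality involves at most $2s+1$ variables, so $\tilde{\mathbb E}$ preserves it.

**Case 2:** Job $j$ is not good. This happens with probability at most $2(1-\theta)^s\le\theta$. If $j$ is assigned to $h$, then $V_h\le v_h^0\le w_{jh}$, because $c_j^0=0$. So, whether or not $j$ is assigned, $c_j(U,V)\le U_j\le u_j^M$. Again $\tilde{\mathbb E}$ preserves this.

Averaging over $B$, we find
$$\mathbb E_B\,\tilde{\mathbb E}\,c_j(U,V)\le\sum_i(\bar z_i+\theta)c_j^i+\theta u_j^M.$$
Substituting this into (9) and applying (6) and (8) proves the lemma. □

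**Theorem 11** *There is an absolute constant $t$ such that $\mathrm{OPT}\ge0.826\,v_t$ for every $k\ge2$ and every instance of P1k.*

**Proof:** Apply Lemma 10 with $\theta=10^{-4}$ to an optimal $t$-round solution, where $t=2s+1$. For $\lambda\ge0$, let $R_\lambda$ contain each machine $i$ independently with probability $1-e^{-\lambda(\bar z_i+2\theta)}$. Put $\varphi(\lambda)=\mathbb Ef(R_\lambda)$. Then $\varphi(0)=0$, and
$$\varphi'(\lambda)=\sum_i(\bar z_i+2\theta)\,\mathbb Ef(i\mid R_\lambda)\ge X-(1+\theta)\varphi(\lambda).$$
For $T=7/4$ it follows that
$$\varphi(T)\ge\frac{1-e^{-T}}{1+\theta}X\ge0.826X.$$

Use $e^{a-1}\ge a$ with $a=T(1-\bar z_i)$. This gives
$$\Pr[i\notin R_T]\ge e^{-2T\theta}\,Te^{1-T}(1-\bar z_i)\ge0.826(1-\bar z_i).$$
The matching $y=0.826\,\bar x$ on the large jobs thus has loads $\ell_i\le\Pr[i\notin R_T]$. By monotonicity, $F(1-\ell)\ge\varphi(T)$. Lemma 8 completes the proof. □

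The constant $t$ is far too large for practical use. Its role is to show that Theorems 6(c) and 7 can hardly be strengthened.

**Corollary 12** *Let $\alpha^*$ be the supremum of the ratios attainable by polynomial-size relaxations over all layouts of P1k, with $k$ part of the input. Then*
$$0.826\le\alpha^*\le2\sqrt2-2<0.829.$$
*For light layouts, the corresponding supremum equals $2\sqrt2-2$ and is attained.*

**Proof:** Combine Theorems 7, 9 and 11. □

## 6 Conclusion

The factor 2/3 of [1] cannot be raised to 0.991 in polynomial time unless NP ⊆ BPP. It cannot be raised to 0.974 by $m^{\Omega(1)}$ Sherali–Adams rounds, for a sufficiently small exponent. For machine-independent sizes 1 and $k$ with $k$ unbounded, we determined the best ratio of polynomial-size weight-independent relaxations to within 0.003, and exactly for light layouts.

For $k=2$ our bounds do not meet. Moreover, for fixed $k$ our linear programming barrier covers the Sherali–Adams hierarchy only, since the proof of Theorem 7 needs machines that hold many small jobs. Extending it to arbitrary relaxations of P12 remains open.
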